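# Off-policy evaluation for rankings with prescribed exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

The *exposures* of a ranking policy are the probabilities with which it shows each item in each slot. We ask whether a system can keep its exposures fixed and still collect logs from which other policies can be evaluated, using only an additive page-level reward. When slots are filled independently, the variance of the pseudoinverse estimator is controlled by the $\chi^2$-divergence between target and logging exposures. We prove that this guarantee can always be recovered for rankings. Every exposure matrix is realized exactly by a polynomial-time logging policy that satisfies the same bound, for all targets at once, up to a factor $10\ln(\ell+1)$ for $\ell$ slots. The maximum-entropy policy with the same exposures can require exponentially more data. For the worst-case target we remove the logarithm and determine the minimax risk of every exposure matrix up to universal constants.

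## 1 Introduction

In search and recommendation, exposures determine the expected value of every metric that is additive over slots. They are also the variables in which fairness constraints are written [13]. They do not determine the policy, since many mixtures of rankings have the same exposures. The choice of mixture matters once the logs are reused to evaluate other policies from a page-level reward.

Swaminathan et al. [14] introduced the *pseudoinverse estimator* (PI) for this task. Their general error bound involves the pseudoinverse of a matrix of pairwise logging probabilities. If the slots are filled independently, that quantity reduces to
$$1+\chi^2(q\|p),\qquad \chi^2(q\|p):=\sum_{j,a}\frac{(q_{ja}-p_{ja})^2}{p_{ja}},\tag{1}$$
where $p$ and $q$ are the logging and target exposures. Covering individual item–slot pairs then suffices for evaluating whole pages.

A ranking cannot repeat an item, so its slots are dependent. For rankings of $\ell$ out of $m$ items, [14] obtains the bound $O(\ell m/\varepsilon)$ when the logging policy has a uniform component of weight $\varepsilon$. Since $\varepsilon$ is at most $m$ times the smallest exposure, this bound is set by the rarest item–slot pair, whether or not the target uses it. It is void if a single pair is forbidden.

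We show that coverage of item–slot pairs suffices for rankings too, provided the slots are correlated in the right way. Our contributions are:

1. **A logging policy for arbitrary exposures** (Theorem 1). For every $p$ we construct a polynomial-time policy with exposures exactly $p$, under which the variance term of every target is at most $1+10\ln(\ell+1)\,\chi^2(q\|p)$. The entries of $p$ may be zero or arbitrarily small, and the factor does not depend on $m$. The result extends to all slate spaces defined by unit-capacity network flows.

2. **The minimax risk of every exposure matrix** (Theorem 2). The best logging policy with exposures $p$ has worst-case mean squared error $\Theta(\min\{1,C(p)/n\})$ from $n$ samples, where $C(p)$ is the value of an explicit assignment problem.

3. **Failure of maximum entropy** (Proposition 3). The natural analogue of independent slots can force every estimator to use $2^{\Omega(\ell)}$ samples, at exposures where our policy needs $O(\ell\log\ell)$.

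**Related work.** Vlassis et al. [15] refine PI with control variates, assuming independent slots. Cesa-Bianchi and Lugosi [3] analyze the uniform distribution on matchings.

The closest results for non-uniform, dependent slots concern other slate spaces. For paths in an acyclic graph, Maiti et al. [10] sample the path as a Markov chain and build an estimator from its marginals. For unordered subsets of fixed size, Bacchiocchi et al. [1] bound the variance term of the maximum-entropy distribution by its marginals, using an estimate of Cesari and Colomboni. Proposition 3 shows that the latter route is closed for rankings.

Dependent rounding [6] and Bernoulli factories [12] sample matchings with given marginals, aiming at concentration or at exact simulation. We need a *lower* bound on the covariance in every direction. Ball and Prodromou [2] proved such a bound for central sections of a cube, without integrality or a prescribed off-center mean. The design of logging policies for explicitly listed actions is studied in [5, 16].

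Our key step is Gaussian elimination on a circulation (see [4]). The random pivot order, and the harmonic sum it produces, are borrowed from Kyng and Sachdeva [9].

## 2 Setting and notation

In each round a context $x$ is drawn, a policy shows a slate $s=(s_1,\dots,s_\ell)$ of distinct items chosen from $m\ge2$ items, and a single reward $r\in[-1,1]$ is drawn given $(x,s)$. The value $V(\pi)$ of a policy is its expected reward. All constructions are carried out separately for each context, so we usually omit $x$.

Let $J$ be the set of *locations*. It consists of the slots $1,\dots,\ell$ and, if $\ell<m$, a location $0$ holding the hidden items. Write $j_s(a)$ for the location of item $a$, and let $\mathbf 1_s\in\{0,1\}^{J\times[m]}$ have ones at the entries $(j_s(a),a)$. Row $0$ is a linear function of the other rows, so including it changes neither the following assumption nor PI.

**Assumption 1 (Linearity [14]).** For every $x$ there is an unknown $\phi_x$ with $\mathbb E[r\mid x,s]=\mathbf 1_s^T\phi_x$.

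An *exposure matrix* is the mean of $\mathbf 1_s$ under some distribution on slates. By the Birkhoff–von Neumann theorem, these are the nonnegative matrices in which every column and each of the rows $1,\dots,\ell$ sums to one. Birkhoff's algorithm, applied after splitting row $0$ into $m-\ell$ equal rows, finds such a distribution in polynomial time.

We write $p$ and $q$ for the exposures of the logging policy $\mu$ and the target $\pi$. In Eq. (1), $j$ now ranges over $J$, with $0/0=0$ and $b/0=\infty$ for $b>0$.

### 2.1 The pseudoinverse estimator

Let $\Gamma=\mathbb E_\mu[\mathbf 1_s\mathbf 1_s^T]$. Define
$$\sigma_\mu^2(q):=q^T\Gamma^\dagger q\quad\text{if }q\in\operatorname{Range}(\Gamma),\qquad \sigma_\mu^2(q):=\infty\quad\text{otherwise}.$$
PI averages $r\cdot q^T\Gamma^\dagger\mathbf 1_s$ over $n$ independent logged rounds. If $q\in\operatorname{Range}(\Gamma)$, this term has conditional mean $q^T\Gamma^\dagger\Gamma\phi=q^T\phi$ and second moment at most $\sigma_\mu^2(q)$. Hence PI is unbiased and
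$$\mathbb E\big(\hat V_{\rm PI}-V(\pi)\big)^2\le \mathbb E_x[\sigma_\mu^2(q)]/n.\tag{2}$$

**Example 1 (Cartesian product).** If repetitions are allowed and slots are independent, the PI weight is $1+\sum_j(q_{j,s_j}/p_{j,s_j}-1)$ [14]. Its second moment is Eq. (1), summed over the slots.

**Example 2 (Deterministic ranking).** If the target shows the slate $s$, then
$$\chi^2(\mathbf 1_s\|p)=\sum_a\Big(\frac1{p_{j_s(a),a}}-1\Big).\tag{3}$$

## 3 Our approach

We generate a slate by a short random walk. Each step moves items around disjoint cycles, and the expected move points from the current slate toward $p$. Each step also carries a *score*, whose correlation with the move points from $p$ toward $q$. A weighted sum of the scores then serves as an importance weight. The main difficulty is to choose the moves, without knowing $q$, so that the scores are small for every $q$.

### 3.1 Scored decompositions

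Consider a directed multigraph without loops. A *circulation* is a real vector on its arcs with equal inflow and outflow at every node. A *packing* is the indicator vector of a possibly empty union of node-disjoint directed cycles.

**Definition 1.** A *scored decomposition* of a positive circulation $c$ is a finite list of terms $(\lambda_k,U_k,\xi_k)$, where $\lambda_k>0$, $U_k$ is a packing and $\xi_k$ is a linear functional, such that for every circulation $z$,
$$\sum_k\lambda_kU_k=c,\qquad \sum_k\lambda_k\,\xi_k(z)\,U_k=z,\qquad \sum_k\lambda_k\le2\|c\|_1.$$
Its *energy* is $\mathcal E(z):=\sum_k\lambda_k\,\xi_k(z)^2$.

The following is the core of the paper. It is proved in Appendix A.

**Proposition 1.** *Let $c$ be a positive circulation on $N\ge2$ nodes. To each ordering of the nodes one can associate a scored decomposition of $c$ such that, for a uniformly random ordering and every circulation $z$,*
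$$\mathbb E\,\mathcal E(z)\le4\ln N\sum_e z_e^2/c_e .$$

The proof eliminates nodes one at a time, joining each incoming path to each outgoing path as if they were two independent slots. A joined path may intersect itself. We then cut off the resulting cycles and give them a copy of the score. With $k$ nodes left, a random node touches only a $2/k$ fraction of the energy, so the copies add up to a harmonic sum.

### 3.2 The exchange logger

Call a slate $s$ *compatible* if $\mathbf 1_s$ vanishes wherever $p$ does. Its *exchange graph* $G_s$ has node set $J$. For each $(j,a)$ with $p_{ja}>0$ and $j\ne j_s(a)$, it has an arc from $j_s(a)$ to $j$, meaning "move item $a$ to location $j$." Performing the moves of a packing gives another compatible slate.

For a matrix $y$, let $y|_s$ be its restriction to the arcs of $G_s$. Both $c=(p-\mathbf 1_s)|_s$ and $z=(q-p)|_s$ are circulations, $c$ is positive, and $\|c\|_1\le2\ell$ (Claim 2).

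Set $h=1/(40\ell)$ and $T=80\ell$. The *exchange logger* proceeds as follows.

1. Draw $s^0$ from any distribution with exposures $p$.
2. For $t=1,\dots,T$, take a scored decomposition of $(p-\mathbf 1_{s^{t-1}})|_{s^{t-1}}$, using fresh randomness. With probability $h\lambda_k$, obtain $s^t$ by performing the moves of $U_k$. With the remaining probability, which is at least $0.9$, set $s^t=s^{t-1}$.
3. Show $s^T$.

The logger does not depend on the target. Given a target $q$ with $\chi^2(q\|p)<\infty$, evaluate the scores of step $t$ at $z=(q-p)|_{s^{t-1}}$. Put $\zeta_t=\xi_k$ if term $k$ was chosen, and
$$\zeta_t=-\frac{h\sum_k\lambda_k\xi_k}{1-h\sum_k\lambda_k}$$
if none was. Define the weight
$$w:=1+\frac{\sum_{t=1}^T\gamma_t\zeta_t}{h\sum_{t=1}^T\gamma_t^2},\qquad\gamma_t:=(1-h)^{T-t}.\tag{4}$$

Appendix B proves the following.

**Proposition 2.** *The exchange logger $\mu$ has exposures $p$, and $\mathbb E[w]=1$ and $\mathbb E[w\mathbf 1_{s^T}]=q$. If $\mathbb E\,\mathcal E((q-p)|_s)\le I$ at every compatible slate $s$, then*
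$$\sigma_\mu^2(q)\le\mathbb E[w^2]\le1+2.5\,I.$$

### 3.3 Deviation analysis

**Theorem 1.** *For every exposure matrix $p$ there is a logging policy $\mu$ with exposures exactly $p$ such that, for all exposure matrices $q$,*
$$\sigma_\mu^2(q)\le1+10\ln(\ell+1)\,\chi^2(q\|p).$$
*The same bound holds for $\mathbb E[w^2]$. A slate can be sampled, and its weight $w$ computed afterwards for any target, in expected $\operatorname{poly}(m)$ arithmetic operations.*

*Proof.* Run the exchange logger with the decompositions of Proposition 1. The graph $G_s$ has at most $\ell+1$ nodes, and $\sum_ez_e^2/c_e$ is a partial sum of $\chi^2(q\|p)$. So Proposition 2 applies with $I=4\ln(\ell+1)\chi^2(q\|p)$. The running time is verified in Appendix A.1. ∎

Since $\mathbb E[rw\mid x]=q^T\phi_x$, Theorem 1 and Eq. (2) give the following.

**Corollary 1.** *Under Assumption 1, any logging policy can be replaced by one with the same exposures in every context, and hence the same value, with the following property. For every target with $\mathbb E_x\chi^2(q\|p)<\infty$, both PI and $\frac1n\sum_ir_iw_i$ are unbiased, with mean squared error at most*
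$$\frac{1+10\ln(\ell+1)\,\mathbb E_x\chi^2(q\|p)}{n}.$$

The second estimator never forms $\Gamma$. It only needs the logger's random choices to be stored.

Theorem 1 also gives a weighted counterpart of Hoeffding's variance formula for uniform permutations [7]. For every $\phi$,
$$\operatorname{Var}_\mu(\mathbf 1_s^T\phi)\ \ge\ \frac{1}{10\ln(\ell+1)}\,\min_{u,v}\sum_{j,a}p_{ja}(\phi_{ja}-u_j-v_a)^2.$$
To see this, let $\psi$ be the minimizing residual. For small $\theta>0$, the matrix $q_{ja}=p_{ja}(1+\theta\psi_{ja})$ is an exposure matrix. Its weight satisfies $\operatorname{Cov}(w,\mathbf 1_s^T\phi)=\theta\sum p\psi^2$ and $\operatorname{Var}(w)\le10\ln(\ell+1)\,\theta^2\sum p\psi^2$. Now apply Cauchy–Schwarz.

The argument is not specific to rankings (Appendix B.1).

**Corollary 2.** *Let the slates be the $0/1$ flows with prescribed net supplies in a loopless network on $N\ge2$ nodes. Every $p$ in their convex hull is the mean of a polynomial-time logging policy such that, for all $q$ in the convex hull,*
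$$\sigma_\mu^2(q)\le1+10\ln N\sum_e\frac{(q_e-p_e)^2}{p_e(1-p_e)}.$$

## 4 Optimality

Theorem 1 is optimal up to the logarithm for *every* positive $p$. Suppose some logger with exposures $p$ satisfies $\sigma_\mu^2(q)\le1+\kappa\chi^2(q\|p)$ for all $q$. Then $\Gamma$ has rank $1+(|J|-1)(m-1)$, the dimension of the span of all slates. This rank equals $\mathbb E_{s\sim\mu}\sigma_\mu^2(\mathbf 1_s)$. On the other hand,
$$\mathbb E_{s\sim\mu}\chi^2(\mathbf 1_s\|p)=\sum_{j,a}(1-p_{ja})=(|J|-1)m.\tag{5}$$
Hence $\kappa\ge1-1/m$.

### 4.1 The minimax risk

We now allow arbitrary estimators and consider the hardest target. For a single context, define
$$R_n(p):=\inf_\mu\ \sup_\pi\ \inf_{\hat V}\ \sup_{\rm rewards}\ \mathbb E\big(\hat V-V(\pi)\big)^2,\qquad C(p):=\max_s\chi^2(\mathbf 1_s\|p).$$
Here $\mu$ ranges over logging policies with exposures $p$, the estimator $\hat V$ sees $n$ independent logged rounds, and the rewards satisfy Assumption 1.

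**Theorem 2.** *For every exposure matrix $p$ and every $n\ge1$,*
$$\tfrac1{512}\min\{1,\,C(p)/n\}\ \le\ R_n(p)\ \le\ 143\min\{1,\,C(p)/n\}.$$

The proof is in Appendix C. By Eq. (3), $C(p)$ is convex in $p$ and is evaluated by one maximum-weight assignment. So consider any convex constraints on exposures, such as a floor on predicted revenue or fairness quotas. Designing the best logger under these constraints reduces, up to a universal constant, to minimizing a convex function of $O(\ell m)$ variables.

### 4.2 Maximum-entropy logging

Independent slots maximize entropy given their marginals. It is therefore natural to log rankings from the maximum-entropy distribution with exposures $p$. Appendix D shows that this can fail for every estimator.

**Proposition 3.** *For each $\ell=m\ge3$ there are an exposure matrix $p$ and a target slate $s$ with $\chi^2(\mathbf 1_s\|p)\le3\ell$ for which the following holds. Under the maximum-entropy logger with exposures $p$, every estimator has worst-case mean squared error at least $1/8$ whenever $n\le2^{\lfloor\ell/2\rfloor-2}$.*

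For the same $p$ and $s$, the exchange logger has mean squared error at most $(1+30\ell\ln(\ell+1))/n$. The example is a one-dimensional version of the rigidity found in gaseous phases of dimer models [8].

## 5 Discussion

For additive rewards, the design of a ranking logger splits into two parts. The exposures can be chosen from item-level considerations alone, and the exchange logger then supplies correlations that make page-level evaluation possible.

We do not know whether the logarithm in Theorem 1 is necessary. Theorem 2 shows that it is not needed for the worst-case target. Our results are theoretical and rely on Assumption 1. When items interact, exposures no longer determine a policy's value, and the analogous question for pairwise exposures remains open.

## Appendix A: Proof of Proposition 1

We identify paths with their indicator vectors.

**Claim 1.** *Let $P$ be a simple directed path from $i$ to $v$, and $P'$ one from $v$ to $j$. Then $P+P'=P''+U+U'$, where $U$ and $U'$ are packings, $P''$ is a simple path from $i$ to $j$ if $i\ne j$, and $P''=0$ if $i=j$.*

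*Proof.* If $i\ne j$, obtain $P''$ by erasing loops from the concatenated walk. In both cases $P+P'-P''$ is a nonnegative integer circulation. Its inflow $b_u$ at each node $u$ is at most two, because $P$ and $P'$ are simple.

Form a bipartite multigraph with a left and a right copy of every node. For each unit of the circulation, join the left copy of its tail to the right copy of its head. Add $2-b_u$ dummy edges between the two copies of $u$. This multigraph is 2-regular, so it splits into two perfect matchings. Deleting the dummy edges turns each matching into a packing. ∎

*Proof of Proposition 1.* We suppress the argument $z$ of the scores. The construction maintains a finite family of *strands* and a list of output terms. A strand $\alpha$ consists of:

- a simple path $P_\alpha$ between two distinct nodes that have not been eliminated;
- a weight $c_\alpha>0$;
- a score $\xi_\alpha$, linear in $z$.

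Initially the output is empty, and each arc $e$ is a strand with weight $c_e$ and score $z_e/c_e$. We maintain two invariants, both of which hold initially.

**(I1)** At each remaining node $v$, the strands ending at $v$ and those starting at $v$ have the same sum of $c_\alpha$, denoted $d_v$. They also have the same sum of $c_\alpha\xi_\alpha$, denoted $d_v\bar\xi_v$.

**(I2)** $\sum_\alpha c_\alpha P_\alpha+\sum_k\lambda_kU_k=c$ and $\sum_\alpha c_\alpha\xi_\alpha P_\alpha+\sum_k\lambda_k\xi_kU_k=z$.

*Eliminating a node.* Let $v$ be the next node in the ordering. If $d_v=0$, no strand changes. Otherwise, for every strand $\alpha$ ending at $v$ and every strand $\beta$ starting at $v$, put
$$c_{\alpha\beta}=c_\alpha c_\beta/d_v,\qquad\xi_{\alpha\beta}=\xi_\alpha+\xi_\beta-\bar\xi_v .$$
Write $P_\alpha+P_\beta=P''+U+U'$ by Claim 1. Output the two terms $(c_{\alpha\beta},U,\xi_{\alpha\beta})$ and $(c_{\alpha\beta},U',\xi_{\alpha\beta})$. If $P''\ne0$, create a strand with path $P''$, weight $c_{\alpha\beta}$ and score $\xi_{\alpha\beta}$. Finally, delete all strands with an endpoint at $v$.

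*The invariants.* By (I1),
$$\sum_\beta c_{\alpha\beta}=c_\alpha,\qquad\sum_\beta c_{\alpha\beta}\xi_{\alpha\beta}=c_\alpha\xi_\alpha,\tag{6}$$
and symmetrically for sums over $\alpha$. Together with $P_\alpha+P_\beta=P''+U+U'$, this preserves (I2).

By Eq. (6), replacing the deleted strands by the pairs $(\alpha,\beta)$ also preserves the sums in (I1) at every other node. A pair with $P''=0$ starts and ends at the same node, so dropping it removes equal amounts from both sides. Hence (I1) is preserved.

When one node remains there are no strands, so (I2) gives the first two conditions of Definition 1. Eliminating $v$ deletes strand weight $2d_v$ and creates at most $d_v$. The values of $d_v$ at elimination therefore sum to at most $\|c\|_1$. The output weight is $2\sum_vd_v\le2\|c\|_1$, which is the third condition.

*The energy.* Let $Q=\sum_\alpha c_\alpha\xi_\alpha^2$ over the current strands, and let $Q_v$ be the part contributed by strands with an endpoint at $v$. Under the probability distribution $c_{\alpha\beta}/d_v$, the scores $\xi_\alpha$ and $\xi_\beta$ are independent with common mean $\bar\xi_v$. Therefore
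$$\sum_{\alpha,\beta}c_{\alpha\beta}\,\xi_{\alpha\beta}^2=Q_v-d_v\bar\xi_v^{\,2}\le Q_v .$$
So $Q$ never exceeds its initial value $Q^0=\sum_ez_e^2/c_e$, and eliminating $v$ outputs energy at most $2Q_v$.

Every strand has two endpoints, so $\sum_vQ_v=2Q$. When $k$ nodes remain, the next node is uniform among them given the past. The expected energy output at that step is thus at most $4Q^0/k$. Summing over $k=2,\dots,N$ gives at most $4Q^0\ln N$. ∎

### A.1 Sampling a term

The decomposition may have exponentially many terms, but it need not be listed. Let $W_{ij}$ and $X_{ij}$ be the sums of $c_\alpha$ and $c_\alpha\xi_\alpha$ over strands from $i$ to $j$. For distinct remaining nodes $i,j$, eliminating $v$ performs the updates
$$W_{ij}\leftarrow W_{ij}+\frac{W_{iv}W_{vj}}{d_v},\qquad X_{ij}\leftarrow X_{ij}+\frac{X_{iv}W_{vj}+W_{iv}X_{vj}-\bar\xi_vW_{iv}W_{vj}}{d_v}.$$
These give all $d_v$ and $\bar\xi_v$ in polynomial time. They also give $\sum_k\lambda_k=2\sum_vd_v$ and $\sum_k\lambda_k\xi_k=2\sum_vd_v\bar\xi_v$.

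To draw term $k$ with probability $h\lambda_k$, select $v$ with probability $2hd_v$. Draw $\alpha$ and $\beta$ independently in proportion to their weights, and choose $U$ or $U'$ by a fair coin. To draw a strand, first choose its endpoints using $W$. Then choose either an original arc or an earlier eliminated node, in proportion to its contribution to $W_{ij}$. In the latter case, recurse on the two halves.

Let $L_\alpha$ be the number of original arcs drawn in building $\alpha$, so that $L_{\alpha\beta}=L_\alpha+L_\beta$. By Eq. (6), $\sum_\alpha c_\alpha L_\alpha$ never exceeds its initial value $\|c\|_1$. The expected number of arcs drawn in one step of the logger is therefore at most $2hN\|c\|_1\le N$. Each use of Claim 1 takes polynomial time. No draw depends on $z$, so the scores can be computed later from the stored recursion.

## Appendix B: Proof of Proposition 2

Let $\delta_s$ be the linear map that sends the arc $(j,a)$ to the matrix with $+1$ at $(j,a)$ and $-1$ at $(j_s(a),a)$.

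**Claim 2.** *Let $s$ be compatible.*

*(a) For every packing $U$, the matrix $\mathbf 1_s+\delta_s(U)$ is the indicator of a compatible slate.*

*(b) If $y$ has zero row and column sums and vanishes wherever $p$ does, then $y|_s$ is a circulation and $\delta_s(y|_s)=y$.*

*(c) The circulation $c=(p-\mathbf 1_s)|_s$ is positive and $\|c\|_1\le2\ell$.*

*Proof.* (a) Each location on a cycle of $U$ gives up one item and receives one. Every move is to an entry where $p>0$.

(b) The columns of $y$ sum to zero, which gives $\delta_s(y|_s)=y$. The sum of row $i$ of $\delta_s(y|_s)$ is the inflow minus the outflow at node $i$. It vanishes because the rows of $y$ sum to zero.

(c) On the arc $(j,a)$ we have $c=p_{ja}>0$, so $\|c\|_1=\sum_a(1-p_{j_s(a),a})$. The shown items contribute at most $\ell$. The hidden items contribute at most $\sum_a(1-p_{0a})=\ell$. ∎

*Proof of Proposition 2.* Let $\mathcal F_t$ be the history through step $t$. By Definition 1, Claim 2 and the choice of $\zeta_t$,
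$$\mathbb E[\mathbf 1_{s^t}-p\mid\mathcal F_{t-1}]=(1-h)(\mathbf 1_{s^{t-1}}-p),$$
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\zeta_t\mathbf 1_{s^t}\mid\mathcal F_{t-1}]=h(q-p).$$
The first identity gives $\mathbb E\,\mathbf 1_{s^T}=p$ and $\mathbb E[\mathbf 1_{s^T}-p\mid\mathcal F_t]=\gamma_t(\mathbf 1_{s^t}-p)$. Hence $\mathbb E[\zeta_t\mathbf 1_{s^T}]=\gamma_th(q-p)$. Substituting into Eq. (4) gives $\mathbb E[w]=1$ and $\mathbb E[w\mathbf 1_{s^T}]=q$.

Next fix the decomposition used at step $t$, and write $\Lambda=\sum_k\lambda_k$. Then $h\Lambda\le0.1$. By Cauchy–Schwarz, the conditional second moment of $\zeta_t$ is
$$h\,\mathcal E(z)+\frac{h^2(\sum_k\lambda_k\xi_k)^2}{1-h\Lambda}\le\frac{h\,\mathcal E(z)}{1-h\Lambda}.$$
Thus $\mathbb E[\zeta_t^2]\le hI/0.9$. Also,
$$h\sum_t\gamma_t^2=\frac{1-(1-h)^{2T}}{2-h}\ge\frac{1-e^{-4}}2\ge0.49 .$$
The $\zeta_t$ are martingale differences, so
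$$\mathbb E[w^2]\le1+\frac{I}{0.9\,h\sum_t\gamma_t^2}\le1+2.5\,I.$$

Finally, $q=\mathbb E[w\mathbf 1_{s^T}]$ lies in the span of the logged slates, which is $\operatorname{Range}(\Gamma)$. By Cauchy–Schwarz,
$$\sigma_\mu^2(q)=\mathbb E\big[w\cdot q^T\Gamma^\dagger\mathbf 1_{s^T}\big]\le\sqrt{\mathbb E[w^2]\,\sigma_\mu^2(q)},$$
so $\sigma_\mu^2(q)\le\mathbb E[w^2]$. ∎

### B.1 Proof of Corollary 2

The proof above used the slate space only through Claim 2. Let $E$ be the arc set of the network. Call a flow $s$ compatible if it agrees with $p$ on all integral coordinates of $p$. We may assume that $q$ does too, since otherwise the bound is infinite.

Let $G_s$ contain each arc $e$ with $0<p_e<1$, reversed if $s_e=1$. Set $(y|_s)_e=(1-2s_e)y_e$. Flipping the coordinates of a packing gives a compatible flow. Both $c=(p-s)|_s$ and $z=(q-p)|_s$ are circulations. Moreover $c_e=|p_e-s_e|\ge p_e(1-p_e)$ and $\|c\|_1\le|E|$.

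Draw $s^0$ from a decomposition of $p$ into integral flows, which can be found in polynomial time. Take $h=1/(20|E|)$ and $T=40|E|$. Propositions 1 and 2 now apply as before. ∎

## Appendix C: Proof of Theorem 2

Write $C=C(p)$. If $C<\infty$, then $p$ is positive, and Eq. (5) gives $C\ge m\ge\max\{2,\ell\}$. By convexity, $\chi^2(q\|p)\le C$ for every $q$.

### C.1 Lower bound

**Claim 3.** *Let $f$ be linear in $\mathbf 1_s$, with $|f|\le1$ on all slates, $f(s^*)=1$ and $\mathbb E_\mu f^2\le\eta$. Then every estimator of the value of $s^*$ has worst-case mean squared error at least $\min\{1/8,\,1/(16n\eta)\}$.*

*Proof.* Let $\varepsilon^2=\min\{1/4,\,1/(8n\eta)\}$. Consider rewards in $\{-1,1\}$ with mean $\varepsilon f$ or with mean $-\varepsilon f$. For $|b|\le1/2$, the KL divergence between signs with means $b$ and $-b$ is $b\ln\frac{1+b}{1-b}\le4b^2$. The two laws of the log thus have KL divergence at most $4n\varepsilon^2\eta\le1/2$. By Pinsker's inequality, they have common mass at least $1/2$.

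The target values are $\pm\varepsilon$, and $(\hat V-\varepsilon)^2+(\hat V+\varepsilon)^2\ge2\varepsilon^2$. So the two risks sum to at least $\varepsilon^2$. ∎

Fix a logger $\mu$ with exposures $p$, and let $\sigma_*^2=\max_s\sigma_\mu^2(\mathbf 1_s)$. If $\sigma_*=\infty$, some linear function vanishes on the support of $\mu$ but not on all slates. After rescaling, Claim 3 applies with $\eta=0$.

Otherwise $p$ is positive. Let $s^*$ attain $\sigma_*$, and put $f(s)=\mathbf 1_{s^*}^T\Gamma^\dagger\mathbf 1_s/\sigma_*^2$. By Cauchy–Schwarz $|f|\le1$, so Claim 3 applies with $\eta=1/\sigma_*^2$. It remains to show that $C\le32\sigma_*^2$.

Let $s$ attain $C$, and abbreviate $p_a=p_{j_s(a),a}$. Call a set $F$ of items *swappable* if its members can be given distinct partners outside $F$, each in a different location from its member. We claim that every swappable set satisfies
$$Y:=\sum_{a\in F}1/p_a\le4\sigma_*^2.\tag{7}$$
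Draw $\tau\in\{-1,1\}^F$ uniformly. Obtain $s^\tau$ from $s$ by swapping each $a$ with $\tau_a=-1$ with its partner, and put
$$f_\tau(s')=\sum_{a\in F}\frac{\tau_a}{p_a}\,\mathbf 1\{j_{s'}(a)=j_s(a)\}.$$
Then $\mathbb E_\tau f_\tau(s^\tau)=Y/2$ and $\mathbb E_\tau\mathbb E_\mu f_\tau^2=Y$. By Cauchy–Schwarz, $f_\tau(s')\le\sigma_*(\mathbb E_\mu f_\tau^2)^{1/2}$ for every $s'$. Averaging over $\tau$ gives $Y/2\le\sigma_*\sqrt Y$, which is Eq. (7).

We now split the items into three groups.

- *Shown items.* Let $S_1\ge\ell$ be their sum of $1/p_a$. If $\ell\ge2$, the $\lfloor\ell/2\rfloor$ largest terms form a swappable set and carry at least a third of $S_1$. If $\ell=1$, the shown item can be swapped with a hidden one. So $S_1\le12\sigma_*^2$.
- *Hidden items with $p_a<1/2$.* Let $S_0$ be their sum of $1/p_a$. There are fewer than $2\ell$ of them, since $\sum_a(1-p_{0a})=\ell$. Any set of at most $\ell$ of them is swappable with shown items. So $S_0\le8\sigma_*^2$.
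- *Other hidden items.* Each contributes at most $2(1-p_a)$ to Eq. (3), for a total of at most $2\ell$.

Hence $C\le(S_1-\ell)+S_0+2\ell\le2S_1+S_0\le32\sigma_*^2$. ∎

### C.2 Upper bound

The estimator $0$ has risk at most one, so assume $C<\infty$. For every slate $s$ we construct a scored decomposition of $c=(p-\mathbf 1_s)|_s$ with $\mathcal E((q-p)|_s)\le57C$ for all $q$. Proposition 2 then gives $\sigma_\mu^2(q)\le1+142.5\,C\le143\,C$, and Eq. (2) finishes the proof.

Let $\bar c_{ij}$ and $\bar z_{ij}$ be the sums of $c$ and $z$ over the arcs from $i$ to $j$. Since $p$ is positive, $g_{ij}:=\min\{\bar c_{ij},\bar c_{ji}\}>0$ for all $i\ne j$. Put $\|\bar z\|_g^2=\sum_{i\ne j}\bar z_{ij}^2/g_{ij}$.

**Step 1: undirected cycles.** We use Kirchhoff's averaging over spanning trees [11]. In the complete undirected graph on $J$, let $g(H)$ be the product of the weights of the edges of a subgraph $H$. Draw a spanning tree $\mathcal T$ with probability $g(\mathcal T)/D$, where $D$ is the normalizing constant. For an undirected cycle $Z$, let $\lambda_Z$ be the sum of $g(H)/D$ over connected spanning subgraphs $H$ whose only cycle is $Z$.

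Pairs $(\mathcal T,e)$ with $e\notin\mathcal T$ correspond bijectively to pairs $(H,e)$ with $e$ on the cycle of $H=\mathcal T+e$. Hence
$$\sum_{Z\ni e}\lambda_Z=g_e\Pr(e\notin\mathcal T)\le g_e.\tag{8}$$

The vector $y_{ij}=\bar z_{ij}-\bar z_{ji}$ is an antisymmetric flow with zero divergence. Orient each $Z$, view it as an antisymmetric unit flow, and put $\theta_Z=\sum_{(i,j)\in Z}y_{ij}/g_{ij}$. For every tree, $y$ is the combination of the fundamental cycles whose coefficients are the values of $y$ on the non-tree edges. Averaging over $\mathcal T$ with the same bijection gives the first identity below. Pairing it with $y/g$ gives the second:
$$y=\sum_Z\lambda_Z\theta_ZZ,\qquad\sum_Z\lambda_Z\theta_Z^2=\sum_{i<j}y_{ij}^2/g_{ij}.\tag{9}$$

**Step 2: decomposing $\bar c$.** Take the following terms:

- each 2-cycle $\{i,j\}$, with weight $g_{ij}/2$ and score $(\bar z_{ij}+\bar z_{ji})/g_{ij}$;
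- the two orientations of each $Z$, each with weight $\lambda_Z/2$, and with scores $\theta_Z$ and $-\theta_Z$.

By Eq. (8), they place weight at most $g_{ij}\le\bar c_{ij}$ on the arc $(i,j)$. Decompose the remaining nonnegative circulation into cycles with score zero.

By Eq. (9), the score-weighted sum on $(i,j)$ is $\frac12(\bar z_{ij}+\bar z_{ji})+\frac12y_{ij}=\bar z_{ij}$. All terms are nonempty cycles, so their total weight is at most $\|c\|_1$. The energy is
$$\sum_{i<j}\frac{\frac12(\bar z_{ij}+\bar z_{ji})^2+(\bar z_{ij}-\bar z_{ji})^2}{g_{ij}}\le2\|\bar z\|_g^2 .$$

**Step 3: restoring parallel arcs.** Refine each term by choosing independently, for each of its arcs $(i,j)$, an arc $e$ of $G_s$ from $i$ to $j$ with probability $c_e/\bar c_{ij}$. Multiply the weight by these probabilities. For each chosen arc, add $z_e/c_e-\bar z_{ij}/\bar c_{ij}$ to the score. These increments are independent with mean zero.

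The total weight on $e$ is now $c_e$, and the score-weighted sum on $e$ is
$$\frac{c_e}{\bar c_{ij}}\bar z_{ij}+c_e\Big(\frac{z_e}{c_e}-\frac{\bar z_{ij}}{\bar c_{ij}}\Big)=z_e .$$
The energy increases by $\sum_ec_e(z_e/c_e-\bar z_{ij}/\bar c_{ij})^2\le\sum_ez_e^2/c_e$. For $z=(q-p)|_s$ this is at most $C$. Thus we have a scored decomposition of $c$ with $\mathcal E(z)\le2\|\bar z\|_g^2+C$.

**Step 4: bounding $\|\bar z\|_g$.** First let $z=(\mathbf 1_{s'}-\mathbf 1_s)|_s$ for a slate $s'$. Then $\bar z$ is the indicator of a set of at most $2\ell$ moves. The moves between slots form node-disjoint paths and cycles, so they split into three matchings. The moves into location $0$ form a fourth class, and those out of it form a fifth. Each of these last two classes involves distinct slots and has at most $m-\ell$ moves.

For each class $F$, we can therefore swap an item at $i$ with an item at $j$ for all $(i,j)\in F$ simultaneously. One of the two moves in each swap has exposure at most $g_{ij}$. Applying Eq. (3) to the resulting slate gives $\sum_{(i,j)\in F}(1/g_{ij}-1)\le C$. Summing over the five classes,
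$$\|\bar z\|_g^2\le5C+2\ell\le7C.$$

In general, $q-p=(q-\mathbf 1_s)-(p-\mathbf 1_s)$ is a difference of two averages of matrices $\mathbf 1_{s'}-\mathbf 1_s$. The triangle inequality gives $\|\bar z\|_g^2\le28C$, and hence $\mathcal E(z)\le57C$. ∎

## Appendix D: Proof of Proposition 3

Identify items and slots with $\mathbb Z/\ell\mathbb Z$. Let $\mathcal S$ be the set of slates with $s_j-j\in\{-1,0,1\}$ for all $j$. Let $\mu$ be uniform on $\mathcal S$, and let $p$ be its exposure matrix. Every logger with exposures $p$ is supported on $\mathcal S$, so $\mu$ has maximum entropy among them.

Suppose $s_j=j+1$. Then either $s_{j+1}=j$, or $s_{j+1}=j+2$, in which case the shift propagates around the whole circle. The case $s_j=j-1$ is symmetric. So $\mathcal S$ consists of the two rotations and the products of disjoint adjacent transpositions. In particular, $|\mathcal S|\ge2^{\lfloor\ell/2\rfloor}$.

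Let $a$ and $b$ count the matchings of paths on $\ell-1$ and $\ell-2$ vertices, so that $a\le2b$. Then $|\mathcal S|=a+2b+2$, and
$$p_{j,j+1}=\frac{b+1}{a+2b+2}\ge\frac14 .$$
Take as target the rotation $s_j=j+1$. By Eq. (3), $\chi^2(\mathbf 1_s\|p)\le3\ell$.

Now consider the linear function
$$f(s')=\frac1\ell\sum_j\big(\mathbf 1\{s'_j=j+1\}-\mathbf 1\{s'_j=j-1\}\big).$$
It is bounded by one in absolute value and equals one at the target. On $\mathcal S$ it vanishes except at the two rotations, so $\mathbb E_\mu f^2=2/|\mathcal S|$. By Claim 3, the worst-case risk is at least $\min\{1/8,\,|\mathcal S|/(32n)\}$. This equals $1/8$ whenever $n\le2^{\lfloor\ell/2\rfloor-2}$. ∎
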